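\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of eigenvalue convergence for a stochastic heat model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the operator $\beta\,d^{2}/dx^{2}+b'$ on $[0,1]$, with $\beta>0$, white noise $b'$ and Dirichlet boundary conditions. We give a short proof of Pacheco's theorem that, for each fixed $k$, the $k$-th largest eigenvalue of its finite difference matrix converges in distribution to the $k$-th largest eigenvalue of the operator. The spectral parameter is absorbed into the Brownian path as a drift. After that, the proof needs only one summation by parts, the Cauchy--Schwarz inequality and the max-min formula.
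\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 15B52, 47B80, 60H25

\medskip
\noindent\textbf{Keywords:} Stochastic heat equation, white noise potential, tridiagonal random matrix, quadratic form, eigenvalues.

\section{The heat model and its matrix}

The heat equation with multiplicative noise,
\[
\frac{\partial u}{\partial t}=\beta\frac{\partial^{2}u}{\partial x^{2}}+uw',\qquad t>0,\ x\in[0,1],
\]
suggests the study of the random Schr\"odinger operator
\[
Lu=\beta u''+ub',\qquad u(0)=u(1)=0,
\]
in which $\beta>0$ and $b'$ is a white noise in the space variable alone. As a discrete model for $L$, Pacheco \cite{PachecoMatrix} introduced the $n\times n$ matrix
\begin{equation}\label{matrix}
A_{n}:=\frac{\beta}{h^{2}}
\begin{bmatrix}
-2&1&&\\
1&-2&\ddots&\\
&\ddots&\ddots&1\\
&&1&-2
\end{bmatrix}
+\frac{1}{\sqrt h}\,\mathrm{diag}(\xi_{1},\ldots,\xi_{n}),
\qquad h:=\frac{1}{n+1},
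\end{equation}
with independent standard normal $\xi_{i}$. The main theorem of the sequel \cite{Pacheco} says that the $k$-th eigenvalue of $A_{n}$ converges in distribution to the $k$-th eigenvalue of $L$. The purpose of this note is to give a simpler proof, which is found in Theorem \ref{main} below.

The argument in \cite{Pacheco} starts from the convergence of the quadratic forms at each test function. To carry this limit through the min-max formula, it uses diagonal subsequences and a topology on the set of $k$-dimensional subspaces of a Sobolev space. The closest other work is that of Han \cite[Theorem 1.8]{Han}, who obtains the same limit in a slightly different normalization and allows non-Gaussian entries. Han gives one proof by the method of moments and another by adapting the variational method of Ram\'irez, Rider and Vir\'ag \cite[Section 5]{RRV}. That method bounds the matrices from below in a discrete Sobolev norm, extracts convergent subsequences of eigenvectors, identifies their limits, and proceeds by induction on $k$. For the stochastic Airy operator on the half-line, finite difference approximations have also been treated by resolvent estimates, with rates, by Kwak \cite{Kwak}.

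Our proof fixes a real level $t$ and asks only on which side of $t$ the $k$-th eigenvalue lies. We write the quadratic form of $t-L$ in terms of the path $W(x)=B(x)-tx$, where $B$ is the Brownian motion with derivative $b'$. On piecewise linear functions, the form of $t-A_{n}$ is the same expression with $W$ replaced by a step function. One application of Cauchy--Schwarz shows that the two expressions are close wherever either is nonpositive, and this answers the question. We take no subsequences, no limits of eigenvectors and no resolvents, and there is no induction on $k$. Since $t$ is part of the path, the discrete and continuous $L^{2}$ norms need no separate comparison either.

The ingredients are classical. The white noise term is integrated by parts in Fukushima and Nakao \cite{FN}, and its discrete analogue is summed by parts in \cite{RRV}. Savchuk and Shkalikov \cite{SS} showed that convergence of the primitives of the potentials gives convergence of the spectra of the differential operators. A tridiagonal matrix is regarded as a Sturm--Liouville problem with point masses in \cite{Atkinson,ET}. Passing trial functions back and forth between a grid and the continuum is an old device of numerical analysis; see Weinberger \cite{Weinberger} and the work of Courant cited there. What this note contributes is the short argument that combines them.

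\subsection{The random operator}

All functions are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^{2}[0,1]$, and $\|\cdot\|_{\infty}$ for the supremum norm. Let $H_{1}$ be the Sobolev space of absolutely continuous functions $u$ on $[0,1]$ with $u'\in L^{2}[0,1]$ and $u(0)=u(1)=0$.

\begin{definition}
Let $B$ be a standard Brownian motion on $[0,1]$. The operator $L$ is given by the bilinear form
\begin{equation}\label{defL}
\langle Lu,v\rangle:=-\beta\int_{0}^{1}u'v'\,dx-\int_{0}^{1}B\,(uv)'\,dx,\qquad u,v\in H_{1}.
\end{equation}
A number $\lambda$ is an eigenvalue of $L$ if some nonzero $u\in H_{1}$ satisfies $\langle Lu,v\rangle=\lambda\langle u,v\rangle$ for all $v\in H_{1}$.
\end{definition}

The last term of \eqref{defL}, with its sign, is $\int_{0}^{1}uv\,dB$ integrated by parts, so this is the operator of \cite{Pacheco}. The definition makes sense for every continuous path $B$. The following standard fact says what the $k$-th eigenvalue of $L$ is. It does not involve the matrices, and we recall its proof only for completeness.

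\begin{theorem}[Fukushima and Nakao \cite{FN}]
For $\beta>0$ and continuous $B$, the eigenvalues of $L$, listed with multiplicity, form a sequence $\lambda_{1}\geq\lambda_{2}\geq\cdots$ tending to $-\infty$, and
\begin{equation}\label{maxminL}
\lambda_{k}=\max_{\substack{M\subset H_{1}\\ \dim M=k}}\ \min_{u\in M\setminus\{0\}}\frac{\langle Lu,u\rangle}{\|u\|^{2}}.
\end{equation}
\end{theorem}

\begin{proof}
We have $|\int_{0}^{1}B\,(u^{2})'\,dx|\leq\frac{\beta}{2}\|u'\|^{2}+\frac{2}{\beta}\|B\|_{\infty}^{2}\|u\|^{2}$. So for large $c$, the form $a(u,v):=c\langle u,v\rangle-\langle Lu,v\rangle$ is an inner product on $H_{1}$ whose norm is equivalent to the Sobolev norm. The inclusion $H_{1}\subset L^{2}[0,1]$ is compact, so $a(Ku,v):=\langle u,v\rangle$ defines a compact, self-adjoint, positive definite operator $K$ on $(H_{1},a)$. Its eigenvalues $\mu_{k}\downarrow0$ correspond to those of $L$ by $\lambda_{k}=c-1/\mu_{k}$, and the Courant--Fischer formula for $K$ becomes \eqref{maxminL}.
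\end{proof}

For the eigenvalues $\lambda_{1}^{(n)}\geq\cdots\geq\lambda_{n}^{(n)}$ of $A_{n}$, the Courant--Fischer formula reads
\begin{equation}\label{maxminA}
\lambda_{k}^{(n)}=\max_{\substack{N\subset\mathbb{R}^{n}\\ \dim N=k}}\ \min_{v\in N\setminus\{0\}}\frac{v^{T}A_{n}v}{v^{T}v}.
\end{equation}

\subsection{The two quadratic forms}

Put $x_{i}:=ih$ for $0\leq i\leq n+1$. We build all the matrices from the Brownian motion that defines $L$, by taking
\begin{equation}\label{coupling}
\xi_{i}:=\frac{B(x_{i})-B(x_{i-1})}{\sqrt h},\qquad 1\leq i\leq n.
\end{equation}
For each $n$ these variables are independent and standard normal, so $A_{n}$ has the required law.

For $u\in H_{1}$, write $u_{i}:=u(x_{i})$ and $\mathbf u:=(u_{1},\ldots,u_{n})^{T}$, and note that $u_{0}=u_{n+1}=0$. Let $V_{n}\subset H_{1}$ consist of the functions that are affine on each interval $[x_{i},x_{i+1}]$. The map $u\mapsto\mathbf u$ is a linear bijection from $V_{n}$ onto $\mathbb{R}^{n}$.

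Fix $t\in\mathbb{R}$. Define the path with drift and its step approximation by
\[
W(x):=B(x)-tx,\qquad W_{n}(x):=W(h\lfloor x/h\rfloor),
\]
and for $u\in H_{1}$ set
\[
Q(u):=\beta\|u'\|^{2}+\int_{0}^{1}W\,(u^{2})'\,dx,\qquad
Q_{n}(u):=\beta\|u'\|^{2}+\int_{0}^{1}W_{n}\,(u^{2})'\,dx.
\]
Since $\int_{0}^{1}x\,(u^{2})'\,dx=-\|u\|^{2}$, definition \eqref{defL} gives
\begin{equation}\label{formL}
t\|u\|^{2}-\langle Lu,u\rangle=Q(u).
\end{equation}
The form $Q_{n}$ plays the same role for the matrix.

\begin{lemma}\label{parts}
For every $u\in H_{1}$,
\[
h\,\mathbf u^{T}(tI-A_{n})\mathbf u\leq Q_{n}(u),
\]
with equality if $u\in V_{n}$.
\end{lemma}

\begin{proof}
By \eqref{coupling}, $\sqrt h\,\xi_{i}-th=W(x_{i})-W(x_{i-1})$. Using \eqref{matrix} and then summing by parts, we get
\begin{align*}
h\,\mathbf u^{T}(tI-A_{n})\mathbf u
&=\frac{\beta}{h}\sum_{i=0}^{n}(u_{i+1}-u_{i})^{2}-\sum_{i=1}^{n}\bigl(W(x_{i})-W(x_{i-1})\bigr)u_{i}^{2}\\
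&=\frac{\beta}{h}\sum_{i=0}^{n}(u_{i+1}-u_{i})^{2}+\sum_{i=0}^{n}W(x_{i})\,(u_{i+1}^{2}-u_{i}^{2}).
\end{align*}
The last sum is exactly $\int_{0}^{1}W_{n}\,(u^{2})'\,dx$. In the first sum, Cauchy--Schwarz gives $(u_{i+1}-u_{i})^{2}\leq h\int_{x_{i}}^{x_{i+1}}(u')^{2}\,dx$, with equality when $u$ is affine on $[x_{i},x_{i+1}]$.
\end{proof}

\subsection{The limit of the eigenvalues}

\begin{theorem}\label{main}
Let $\beta>0$ and fix $k\geq1$. Then $\lambda_{k}^{(n)}$ converges in distribution to $\lambda_{k}$ as $n\to\infty$. In fact, with the choice \eqref{coupling}, $\lambda_{k}^{(n)}\to\lambda_{k}$ for every continuous path $B$.
\end{theorem}

Negative $\beta$ is covered as well if eigenvalues are counted from the smallest, because replacing $(\beta,B)$ by $(-\beta,-B)$ changes the signs of $L$ and $A_{n}$.

The proof needs one estimate. Fix a continuous path $B$ and a level $t$, and put
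\[
\delta_{n}:=\frac{4}{\beta}\,\|W\|_{\infty}\,\|W-W_{n}\|_{\infty}.
\]
As $W$ is uniformly continuous, $\delta_{n}\to0$.

\begin{lemma}\label{close}
Let $u\in H_{1}$. If $Q(u)\leq0$ or $Q_{n}(u)\leq0$, then
\[
|Q(u)-Q_{n}(u)|\leq\delta_{n}\|u\|^{2}.
\]
\end{lemma}

\begin{proof}
For bounded measurable $f$, Cauchy--Schwarz gives
\begin{equation}\label{CS}
\Bigl|\int_{0}^{1}f\,(u^{2})'\,dx\Bigr|\leq2\|f\|_{\infty}\|u\|\,\|u'\|.
\end{equation}
Since $\|W_{n}\|_{\infty}\leq\|W\|_{\infty}$, either hypothesis implies $\beta\|u'\|^{2}\leq2\|W\|_{\infty}\|u\|\,\|u'\|$. Hence $\|u'\|\leq\frac{2}{\beta}\|W\|_{\infty}\|u\|$. Insert this bound in \eqref{CS} with $f=W-W_{n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We show that, for $n\geq k$,
\begin{align}
\lambda_{k}>t+\delta_{n}&\quad\Longrightarrow\quad\lambda_{k}^{(n)}>t,\label{lower}\\
\lambda_{k}^{(n)}\geq t&\quad\Longrightarrow\quad\lambda_{k}\geq t-\delta_{n}.\label{upper}
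\end{align}

Suppose that $\lambda_{k}>t+\delta_{n}$. By \eqref{maxminL} and \eqref{formL}, there is a $k$-dimensional subspace $M\subset H_{1}$ such that $Q(u)<-\delta_{n}\|u\|^{2}$ for every nonzero $u\in M$. For these $u$, Lemmas \ref{parts} and \ref{close} give
\[
h\,\mathbf u^{T}(tI-A_{n})\mathbf u\leq Q_{n}(u)\leq Q(u)+\delta_{n}\|u\|^{2}<0.
\]
In particular $\mathbf u\neq0$, so $\{\mathbf u:u\in M\}$ has dimension $k$. Using this subspace in \eqref{maxminA} proves \eqref{lower}.

Suppose that $\lambda_{k}^{(n)}\geq t$. By \eqref{maxminA} and the equality case of Lemma \ref{parts}, $Q_{n}\leq0$ on some $k$-dimensional subspace of $V_{n}$. On that subspace Lemma \ref{close} gives $Q(u)\leq\delta_{n}\|u\|^{2}$, which by \eqref{formL} means $\langle Lu,u\rangle\geq(t-\delta_{n})\|u\|^{2}$. Using this subspace in \eqref{maxminL} proves \eqref{upper}.

Recall that $\delta_{n}\to0$ for each fixed $t$. If $t<\lambda_{k}$, then \eqref{lower} shows that $\lambda_{k}^{(n)}>t$ for all large $n$. If $t>\lambda_{k}$, then \eqref{upper} shows that $\lambda_{k}^{(n)}<t$ for all large $n$. Thus $\lambda_{k}^{(n)}\to\lambda_{k}$ for every continuous $B$. Brownian paths are continuous, so $\lambda_{k}$ is a random variable and the convergence holds almost surely, hence in distribution.
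\end{proof}

\begin{remark}
The same proof gives three further conclusions, still for $\beta>0$.

(i) \emph{Joint convergence.} The limit is pathwise, so $(\lambda_{1}^{(n)},\ldots,\lambda_{k}^{(n)})$ converges in distribution to $(\lambda_{1},\ldots,\lambda_{k})$ for each fixed $k$.

(ii) \emph{A rate under \eqref{coupling}.} Put $T:=|\lambda_{k}|+1$ and
\[
r_{n}:=\frac{4}{\beta}\,\bigl(\|B\|_{\infty}+T\bigr)\Bigl(\sup_{|x-y|\leq h}|B(x)-B(y)|+Th\Bigr).
\]
Then $\delta_{n}\leq r_{n}$ whenever $|t|\leq T$. If $n\geq k$ and $r_{n}<1$, apply \eqref{lower} with $t=\lambda_{k}-s$ and \eqref{upper} with $t=\lambda_{k}+s$, where $r_{n}<s\leq1$. Letting $s\downarrow r_{n}$ gives $|\lambda_{k}^{(n)}-\lambda_{k}|\leq r_{n}$. By L\'evy's modulus of continuity, this is almost surely $O(\sqrt{(\log n)/n})$ for fixed $k$. We do not claim that this rate is sharp.

(iii) \emph{Other entries} (compare \cite{Han}). Let the $\xi_{i}$ be i.i.d.\ with any fixed law of mean $0$ and variance $1$, and let $B_{n}$ equal $\sqrt h\,(\xi_{1}+\cdots+\xi_{i})$ on $[x_{i},x_{i+1})$, $0\leq i\leq n$. By the theorems of Donsker and Skorokhod \cite{Billingsley}, the matrices and $B$ can be realized on one probability space so that, almost surely, $B_{n}\to B$ uniformly on $[0,1)$. Now take $W_{n}:=B_{n}-tx_{i}$ on $[x_{i},x_{i+1})$ and $W_{n}(1):=W(1)$. Lemma \ref{parts} holds with $W_{n}(x_{i})$ in place of $W(x_{i})$ in its proof. Lemma \ref{close} holds once the factor $\|W\|_{\infty}$ in $\delta_{n}$ is replaced by $\max(\|W\|_{\infty},\|W_{n}\|_{\infty})$. We still have $\delta_{n}\to0$, so again $\lambda_{k}^{(n)}\to\lambda_{k}$ in distribution.
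\end{remark}

\end{document}
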